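# Rebalancing in Blotto Ride-hailing Games: Hard with Fixed Fares, Convex with Free Fares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passengers move vehicles between regions, so a ride-hailing company that wants to maintain its fleet distribution must pay for empty trips. We add this rebalancing cost to the Blotto game of Maljkovic, Nilsson and Geroliminis, whose Nash equilibrium is unique without it. We first prove that an arbitrarily small cost can destroy uniqueness and tractability. Let every passenger trip pay 1 and every empty trip cost a fixed rational $\rho\in(0,1/2]$, and let the abandonment parameter be small enough. Then two companies that differ only by one percent in fleet size can have exponentially many equilibria, and finding one to a small constant accuracy is PPAD-hard. We then let the companies choose unrestricted fares, to which passengers respond by a logit rule. For any number of companies and any rebalancing costs, the equilibrium outcome becomes unique and solves a single convex program. Its market shares can be approximated in polynomial time, and common charging prices can induce every positive distribution of the combined fleet. A fare cap can bring back both the multiplicity and the hardness.

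## I. Introduction

Competing ride-hailing companies must decide how many vehicles to keep in each part of a city. Maljkovic, Nilsson and Geroliminis [1] modeled this decision as a Blotto game with charging costs and passenger abandonment, and proved that two companies have a unique Nash equilibrium (NE). Uniqueness makes the model predictive: a city that changes its charging prices can tell where the fleets will go. The analysis assumes that vehicles stay in their regions, and [1] leaves the effect of rebalancing costs open. In practice, a company that wins more outbound than inbound trips has to bring vehicles back empty [3]. The value of winning one region then depends on the results in the others.

The model of [1] was extended to many players in [2], with a uniqueness test for smooth costs that add up over the battlefields. Rebalancing costs have neither property. Competition with rebalancing has been studied for two operators whose demand depends on fares. Turan and Alizadeh [4] analyze symmetric equilibria of identical operators, and Ghosh and Berry [5] obtain a potential function under a selection rule. Chen and Geroliminis [6] study dispatching by unequal fleets. In related games, multiple equilibria arise in proportional contests with player-specific values [7] and in splittable routing [8]. PPAD-hardness is known for splittable routing with player-specific costs [9] and for mixed equilibria of discrete Blotto games [10], [11]. None of these results decides whether the theorem of [1] survives rebalancing.

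We show that it does not, and that it is restored when the companies set the fares.

- **Fixed fares (Theorem 1).** Take two companies with common data, unit fares and a uniform rational rebalancing cost $\rho\in(0,1/2]$. For a small enough abandonment parameter, a city with $m$ regions can have $2^{\rho m/30}$ equilibria, and approximating one is PPAD-hard.
- **Free fares (Theorems 2 and 3).** With unrestricted fares and logit response, the equilibrium maximizes an explicit concave function, for any number of companies with their own convex operating costs. In the rebalancing model this gives uniqueness, polynomial-time approximation of market shares, and control of the combined fleet through charging prices.
- **Capped fares (Corollary 1).** With the same logit response, a fare cap is enough to recover the hard instances.

The closest result to Theorem 2 is that of Gallego et al. [12], who prove uniqueness for price competition with convex costs in a single market. Here the markets are coupled and the companies also compete with vehicles. Our proof uses two known ideas: logit revenue is concave in market shares [13], and an equilibrium may maximize a distorted welfare function [14].

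Section II defines the games and Section III contains the results and proofs. Section IV works out two small examples, and Section V concludes.

*Notation:* $\mathbf 1$ is the all-ones vector and $\log$ is the natural logarithm. With two companies, $-i$ is the opponent of $i$.

## II. Problem statement

Let $\mathcal I$ be a set of $n$ companies and $\mathcal J$ a set of $m$ regions. Company $i$ has $X_i>0$ vehicles and chooses an allocation in
$$\Omega_i=\{x^i\in\mathbb R^m_{\ge0}\mid \mathbf 1^Tx^i=X_i\}.$$
There are $D_{jk}\ge0$ requests from region $j$ to region $k$, and $N_j=\sum_kD_{jk}>0$.

**Market share model:** Region $j$ has a reference fare $p_j$, an abandonment parameter $\varepsilon_j>0$ and a fare scale $\theta_j>0$. If company $i$ charges $p^i_j$, it serves the fraction
$$\sigma^i_j=\frac{A^i_j}{\varepsilon_j+\sum_{l\in\mathcal I}A^l_j},\qquad A^i_j=x^i_j\,e^{(p_j-p^i_j)/\theta_j}\tag{1}$$
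of the requests that start in $j$. The fraction $\sigma^0_j=1-\sum_i\sigma^i_j$ is abandoned. At the reference fares, (1) is the contest of [1].

**Charging cost:** As in [1], a vehicle assigned to region $j$ costs $c_j$, whichever company owns it.

**Rebalancing cost:** A company with shares $\sigma$ loses vehicles from region $k$ at the rate
$$d_k(\sigma)=N_k\sigma_k-\sum_jD_{jk}\sigma_j .$$
We call $d_k$ its *deficit*, and speak of a *surplus* when $d_k<0$. An empty trip from $k$ to $l$ costs $\rho_{kl}\ge0$. Following [3], the company pays
$$R(\sigma)=\min_{e\ge0}\Big\{\sum_{k,l}\rho_{kl}e_{kl}\ \Big|\ \sum_l(e_{lk}-e_{kl})=d_k(\sigma)\ \ \forall k\Big\}.$$
This function is finite, convex and piecewise linear.

The profit of company $i$ is
$$u_i=\sum_jN_jp^i_j\sigma^i_j-C_i(x^i,\sigma^i),$$
where, unless stated otherwise,
$$C_i(x,\sigma)=c^Tx+R(\sigma)\ \text{ on }\Omega_i\times[0,1]^m,\qquad C_i=+\infty\ \text{ elsewhere.}\tag{2}$$
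We study three simultaneous-move games:

- In $\mathcal G^{\rm fix}$, the companies choose allocations and $p^i_j=p_j$.
- In $\mathcal G^{\rm cap}$, they also choose fares $p^i_j\le p_j$.
- In $\mathcal G^{\rm free}$, they also choose fares $p^i_j\in\mathbb R\cup\{+\infty\}$. An infinite fare gives zero share and zero revenue.

**Definition 1 (Nash equilibrium).** A strategy profile is a $\delta$-NE if no company can gain more than $\delta$ by changing its own strategy. A NE is a $0$-NE. The *outcome* of a profile is the pair $(x,\sigma)$ of all allocations and shares.

For two companies and $R=0$, the game $\mathcal G^{\rm fix}$ is that of [1]. When $R\ne0$, the companies still have the same data. However, they may be short of vehicles in different places, and then they value the same trip differently.

## III. Characterizing the Nash equilibria

### A. Fixed fares

Fix a rational $\rho\in(0,1/2]$. We call $\mathcal G^{\rm fix}$ *$\rho$-uniform* if $\mathcal I=\{a,b\}$, all $p_j=1$, and $\rho_{kl}=\rho$ for all $k\ne l$. Each unit of deficit then requires one empty trip, so
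$$R(\sigma)=\rho\sum_k\max\{d_k(\sigma),0\}=\max_{\pi\in[0,\rho]^m}\pi^Td(\sigma).$$
We call $\pi_k$ the shadow price of a vehicle in region $k$. It follows that
$$u_i=\min_{\pi\in[0,\rho]^m}\sum_j\big(v_j(\pi)\sigma^i_j-c_jx^i_j\big),\qquad v_j(\pi)=\sum_kD_{jk}(1-\pi_j+\pi_k).\tag{3}$$
Since $v_j(\pi)\in[N_j/2,3N_j/2]$, the profit is strictly concave in $x^i$. It is also continuous, so a NE exists [15, Th. 1].

The first lemma separates an approximate equilibrium into regional contests. The second solves such a contest when abandonment is small.

**Lemma 1.** At a $\delta$-NE of a $\rho$-uniform game, each company $i$ has $\pi^i\in[0,\rho]^m$ and $\lambda^i\in\mathbb R$ such that:

(a) For every $j$, the allocation $x^i_j$ maximizes, up to an error $\delta$, the function
$$z\mapsto \frac{v_j(\pi^i)\,z}{z+x^{-i}_j+\varepsilon_j}-(c_j+\lambda^i)z,\qquad z\ge0 .$$

(b) For every $k$, with $d_k=d_k(\sigma^i)$, we have $(\rho-\pi^i_k)d_k\le\delta$ if $d_k>0$, and $\pi^i_k|d_k|\le\delta$ if $d_k<0$.

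*Proof.* The sum in (3) is concave in $x^i$ and affine in $\pi$. By the minimax theorem, there is a $\pi^i$ for which its maximum over $\Omega_i$ equals the best-response profit. Let $\lambda^i$ be a multiplier of the fleet constraint in this maximization. The best-response profit is then $\lambda^iX_i$ plus the sum of the maxima in (a). Subtracting $u_i$ leaves the sum of the errors in (a) and of the terms $\rho\max\{d_k,0\}-\pi^i_kd_k$. These are all non-negative, and their total is at most $\delta$. ∎

**Lemma 2.** Fix $K\ge1$. Let $v_i,\omega_i\in[1/K,K]$ for $i\in\{a,b\}$, and let $0<\varepsilon\le\delta$. Suppose each $x_i\ge0$ maximizes $v_iz/(z+x_{-i}+\varepsilon)-\omega_iz$ over $z\ge0$ up to an error $\delta$. Put $q_i=v_i/\omega_i$. Then, uniformly as $\delta\to0$,
$$x_i=\frac{q_i^2q_{-i}}{(q_a+q_b)^2}+o(1),\qquad \frac{x_i}{x_a+x_b+\varepsilon}=\frac{q_i}{q_a+q_b}+o(1).$$

*Proof.* Comparison with $z=0$ bounds the $x_i$, so it suffices to consider sequences along which all quantities converge.

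Suppose both $x_i$ tend to zero. Some company has a share of at most $1/2$ infinitely often, and then earns at most $v_i/2$. Choosing $z=q_i/4$ would earn $3v_i/4-o(1)$, a contradiction. If exactly one $x_i$ tends to zero, the other company gains a constant by halving its allocation.

Both limits are therefore positive, and they are mutual best responses for $\varepsilon=0$. The stationarity conditions $q_ix_{-i}=(x_a+x_b)^2$ give the formulas. ∎

We will make the market solve a variant of the threshold games of [16]. A *threshold network* is a directed graph on a non-empty set $V$, with in- and out-degrees at most 2 and thresholds $h_t\in[0,2]$. A *solution* is a vector $y\in[0,1]^V$ such that, for all $t\in V$,
$$\sum_{s\to t}y_s<h_t-0.1\ \Rightarrow\ y_t\ge0.9,\qquad \sum_{s\to t}y_s>h_t+0.1\ \Rightarrow\ y_t\le0.1 .\tag{4}$$

Each vertex will be a chain of regions in which the companies take turns having zero deficit. A change in served trips passes along the chain unaltered. A change in shadow prices, in contrast, is multiplied by about $1+\rho$ at each region. As a result, a long chain responds to incentives at its first region and almost ignores those at its last, so it carries a signal in one direction.

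**Nominal state of a chain:** Put $r=\rho/2$, $\eta=1/200$ and $L=2\lceil6/\rho\rceil+2$. For $1\le k\le L$, define the flows
$$F^a_k=4\cdot2^{-\lfloor k/2\rfloor},\qquad F^b_k=2\cdot2^{-\lceil k/2\rceil},\qquad F_k=F^a_k+F^b_k .$$
For $2\le k\le L$, we call $b$ *tight* at $k$ if $k$ is even, and $a$ tight at $k$ if $k$ is odd. The other company is *slack*. Thus $F^i_k=F^i_{k-1}$ for the tight company, and $F^i_k<F^i_{k-1}$ for the slack one.

Set $\hat\pi^i_k=r$ for the tight company and $\hat\pi^i_k=0$ for the slack one. At the ends, set $\hat\pi^i_1=\rho$ and $\hat\pi^i_{L+1}=0$ for both. With $\mu_1=2$ and $\mu_k=1$ for $k\ge2$, define
$$\hat\nu^i_k=\mu_k(1-\hat\pi^i_k)+\hat\pi^i_{k+1},\qquad \zeta_k=\frac{F^b_k\,\hat\nu^a_k}{F^a_k\,\hat\nu^b_k}.$$
We have $0<\zeta_k\le\frac{1+r}{2(1-r)}\le\frac56$.

Let $\alpha_1=1$ and $\alpha_k=\alpha_{k-1}\hat\nu^i_k/\hat\nu^i_{k-1}$, where $i$ is tight at $k$. This ratio is at most 1 for $k=2$ and equals $\frac{1-r}{1+r}\le e^{-\rho}$ for $k\ge3$. Hence
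$$\alpha_L\le e^{-12}<\eta^2.\tag{5}$$
Finally, for a small parameter $\gamma>0$, let
$$\Gamma=\sum_{k=1}^L\alpha_k\Big(\frac1{F^a_k}+\frac1{F^b_k}\Big),\qquad \Delta^*=\frac{\gamma\eta\rho}{(2-2\rho)\Gamma}.$$

**The city:** Given a threshold network and $\delta\in(0,1)$, put $M=|V|/\delta$, $X_a=202M$, $X_b=200M$, and $\varepsilon_j=\delta$ for all $j$. There is a center $Z$ and a depot $P$. Each $t\in V$ has chain regions $(t,1),\dots,(t,L)$ and a gate region $g_t$.

| Region | Requests | Charging cost |
|---|---|---|
| $Z$ | $401^2M$ to $Z$ | $200$ |
| $P$ | $\delta$ to $P$ | $0$ |
| $(t,1)$ | $F_1$ to $(t,2)$; $\gamma\eta F_1$ to $g_t$; $(1-\gamma\eta)F_1$ to $Z$ | $\zeta_1/(1-\zeta_1)$ |
| $(t,k)$, $1<k<L$ | $F_k$ to $(t,k+1)$ | $\zeta_k/(1-\zeta_k)$ |
| $(t,L)$ | $F_L$ in total: $\gamma F_L$ to $g_{t'}$ for each arc $t\to t'$, the rest to $Z$ | $\zeta_L/(1-\zeta_L)$ |
| $g_t$ | $\gamma\big(\eta F^a_1+\operatorname{indeg}(t)F^a_L+h_t\Delta^*\big)$ to $Z$ | $\gamma^2$ |

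**Lemma 3.** There are rationals $\gamma,\delta_0>0$, depending only on $\rho$, with the following property. Take any threshold network, any $\delta\in(0,\delta_0]$ and any $\delta$-NE of its city. Let $\tilde\sigma_t$ be within $\delta$ of $\sigma^a_{(t,1)}$, put
$$\tilde y_t=(F_1\tilde\sigma_t-F^a_1)/\Delta^*,$$
and let $y_t$ be the point of $[0,1]$ nearest to $\tilde y_t$. Then $y$ satisfies (4).

*Proof.* Take $\pi^i$ and $\lambda^i$ from Lemma 1. All estimates are uniform over networks, equilibria and vertices.

*Step 1: for fixed $\gamma$, we have $(\lambda^a,\lambda^b)\to(0,1)$ as $\delta\to0$.* The maximum in Lemma 1(a) is finite at the depot, so $\lambda^i\ge0$. Comparison with $z=0$ gives
$$(c_j+\lambda^i)x^i_j\le v_j(\pi^i)+\delta.\tag{6}$$
The chain and gate regions therefore hold $O(|V|)=o(M)$ vehicles. Let $\xi^i=x^i_Z/M$. If $\lambda^i>\sqrt\delta$, then (6) gives $x^i_P\le2\sqrt\delta$, and so $\xi^i=X_i/M-o(1)$. Applying (6) at $Z$ now shows that $\lambda^i$ is bounded.

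Apply Lemma 2 to the contest at $Z$, scaled by $1/M$. Every limit point satisfies
$$\xi^i=\frac{401^2\,(200+\lambda^{-i})}{(400+\lambda^a+\lambda^b)^2}\le\frac{X_i}M,$$
with equality if $\lambda^i>0$. The inequality of arithmetic and geometric means gives $\xi^a\le401^2/800<202$, so $\lambda^a=0$. Then $\xi^b\le200$ gives $\lambda^b\ge1$. Equality must therefore hold for $b$, and $\lambda^b=1$.

*Step 2: the equations of a chain.* For fixed $\gamma$, Lemma 2 now applies to every chain or gate region $j$. We can thus choose $\delta_0(\gamma)\le\gamma^3$ so that, for $\delta\le\delta_0(\gamma)$,
$$|\sigma^a_j+\sigma^b_j-1|\le\gamma^3,\qquad\Big|\frac{\sigma^b_j}{\sigma^a_j}-\frac{c_j}{c_j+1}\,\frac{v_j(\pi^b)}{v_j(\pi^a)}\Big|\le\gamma^3.\tag{7}$$
From now on $\delta\le\delta_0(\gamma)$, asymptotics refer to $\gamma\to0$, and constants depend only on $\rho$.

The ratio of values in (7) lies in $[1/3,3]$. So both shares in a chain region are at least a positive constant, while $\sigma^b_{g_t}=O(\gamma^2)$. Lemma 1(b) gives three consequences.

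- No trips end in $(t,1)$, so $\pi^i_{(t,1)}=\rho-O(\delta)$.
- No trips leave $Z$, and the arrivals are at least a constant, so $\pi^i_Z=O(\delta)$.
- At $g_t$, company $b$ has arrivals of order $\gamma$ and departures $O(\gamma^3)$, so $\pi^b_{g_t}=O(\delta/\gamma)$.

Write $\psi_t=\pi^a_{g_t}$. Fix $t$, and let $f_k=F_k\sigma^a_{(t,k)}$ and $\Delta_k=f_k-F^a_k$. Write $\pi^i_k=\pi^i_{(t,k)}$ for $2\le k\le L$, and set $\pi^i_1=\rho$ and $\pi^i_{L+1}=0$. By (3), the values $v_{(t,k)}(\pi^i)/F_k$ are within $O(\delta)$ of
$$\nu^a_k=\mu_k(1-\pi^a_k)+\pi^a_{k+1}+W_k,\qquad \nu^b_k=\mu_k(1-\pi^b_k)+\pi^b_{k+1}.$$
Here $W_1=\gamma\eta\psi_t$, $W_L=\gamma\sum_{t\to t'}\psi_{t'}$, and the other $W_k$ are zero. So (7) gives
$$\frac{F_k-f_k}{f_k}=\zeta_k\frac{\nu^b_k}{\nu^a_k}+O(\gamma^3).\tag{8}$$
For $2\le k\le L$, the deficits of the two companies at $(t,k)$ satisfy
$$d^a_k=f_k-f_{k-1},\qquad d^a_k+d^b_k=F_k-F_{k-1}+O(\gamma^3).\tag{9}$$

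*Step 3: the chain tends to its nominal state.* Consider a limit point of $(f_k,\pi^a_k,\pi^b_k)_k$ as $\gamma\to0$. It satisfies (8), (9) and Lemma 1(b) with no errors and with $W=0$. The nominal state $(F^a_k,\hat\pi^a_k,\hat\pi^b_k)_k$ does too. We show that the two coincide.

For $2\le k\le L$ we have $F_k<F_{k-1}$. Some company thus has a surplus at $k$, and at most one of $\pi^a_k,\pi^b_k$ is non-zero. The pair is therefore determined by $\phi_k=\pi^a_k-\pi^b_k$. By (8), raising $\phi_k$ strictly raises $f_{k-1}$ and strictly lowers $f_k$.

Let $\hat\phi_k$ be the nominal value, and suppose $\phi_k>\hat\phi_k$. Then $\pi^a_k>\hat\pi^a_k$ or $\pi^b_k<\hat\pi^b_k$. In the first case, $d^a_k\ge0\ge F^a_k-F^a_{k-1}$. In the second, $b$ is tight and $d^b_k\le0=F^b_k-F^b_{k-1}$. In both cases (9) gives $\Delta_k\ge\Delta_{k-1}$.

Take a maximal interval $k_1,\dots,k_2$ in $\{2,\dots,L\}$ on which $\phi_k>\hat\phi_k$. We have just shown that $\Delta_{k_2}\ge\Delta_{k_1-1}$. On the other hand, the shadow prices at $1$ and $L+1$ are nominal. So maximality and the monotonicity of (8) give $\Delta_{k_1-1}>0>\Delta_{k_2}$, a contradiction. The case $\phi_k<\hat\phi_k$ is excluded in the same way, with the companies exchanged.

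By compactness, $\Delta_k=o(1)$ and $\pi^i_k=\hat\pi^i_k+o(1)$.

*Step 4: the chain follows its own gate.* By Step 3, the slack company at $k$ has a surplus bounded away from zero. Its shadow price is therefore $O(\delta)$. The tight company has a shadow price near $\rho/2$, so its deficit is $O(\delta)$ in absolute value. By (9), $\Delta_k=\Delta_{k-1}+O(\gamma^3)$, and hence
$$\Delta_k=\Delta^*\tilde y_t+O(\gamma^3)\quad\text{for all }k.\tag{10}$$
Dividing (8) by its nominal version gives
$$\frac{\nu^a_k}{\hat\nu^a_k}=\frac{\nu^b_k}{\hat\nu^b_k}\cdot\frac{1+\Delta_k/F^a_k}{1-\Delta_k/F^b_k}+O(\gamma^3).$$
Consequently,
$$\frac{\nu^a_k-\hat\nu^a_k}{\hat\nu^a_k}-\frac{\nu^b_k-\hat\nu^b_k}{\hat\nu^b_k}=(1+o(1))\Big(\frac1{F^a_k}+\frac1{F^b_k}\Big)\Delta^*\tilde y_t+O(\gamma^3).$$
Multiply by $\alpha_k$ and sum over $k$. If $i$ is tight at $k$, the deviation $\pi^i_k-\hat\pi^i_k$ has coefficient $\pm(\alpha_{k-1}/\hat\nu^i_{k-1}-\alpha_k/\hat\nu^i_k)=0$. The slack deviations are $O(\delta)$. Since $\hat\nu^a_1=2-2\rho$ and $\hat\nu^a_L=1$, we are left with
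$$(1+o(1))\,\Gamma\Delta^*\tilde y_t=\frac{W_1}{2-2\rho}+\alpha_LW_L+O(\gamma^3).\tag{11}$$
Divide by $\Gamma\Delta^*=\gamma\eta\rho/(2-2\rho)$. The first term on the right becomes $\psi_t/\rho\in[0,1]$. The second lies in $[0,4\eta]$, by (5) and $W_L\le2\gamma\rho$. For small $\gamma$ we obtain $|\tilde y_t-\psi_t/\rho|\le5\eta$, and therefore
$$|y_t-\psi_t/\rho|\le5\eta,\qquad|y_t-\tilde y_t|\le5\eta.\tag{12}$$

*Step 5: the gate tests its inputs.* Recall that $\sigma^a_{g_t}=1-O(\gamma^2)$ and that $\Delta^*$ is a constant multiple of $\gamma$. By (10),
$$\begin{aligned}d_{g_t}(\sigma^a)&=N_{g_t}\sigma^a_{g_t}-\gamma\eta F_1\sigma^a_{(t,1)}-\gamma F_L\sum_{s\to t}\sigma^a_{(s,L)}\\&=\gamma\Delta^*\Big(h_t-\eta\tilde y_t-\sum_{s\to t}\tilde y_s+o(1)\Big).\end{aligned}$$
For small $\gamma$, (12) shows that the bracket is within $12\eta=0.06$ of $h_t-\sum_{s\to t}y_s$.

If $\sum_{s\to t}y_s<h_t-0.1$, the deficit is at least $0.04\gamma\Delta^*$. Since $\delta\le\gamma^3$, Lemma 1(b) gives $\psi_t=\rho-o(1)$, and (12) gives $y_t\ge0.9$. If $\sum_{s\to t}y_s>h_t+0.1$, the surplus is at least $0.04\gamma\Delta^*$. Then $\psi_t=o(1)$ and $y_t\le0.1$. Fixing a small enough rational $\gamma$ completes the proof. ∎

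**Theorem 1.** For every rational $\rho\in(0,1/2]$ there is a $\delta_0>0$ such that the following holds for every fixed rational $\delta\in(0,\delta_0]$. Consider the $\rho$-uniform games with $\varepsilon_j=\delta$ and $c_j\ge0$ for all $j$, and with $X_a=1.01X_b$.

1. Finding a $\delta$-NE is PPAD-hard. So is finding market shares that are all within $\delta$ of those of some exact NE.
2. For infinitely many $m$, there is such a game with $m$ regions and at least $2^{\rho m/30}$ Nash equilibria, all with different share vectors.

*Proof.* 1) We reduce from Pure-Circuit [17]. In that problem every node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that:

- a NOT or NOR gate outputs 1 if all its inputs are 0, and outputs 0 if some input is 1;
- a PURIFY gate, which has one input and two outputs, has at least one output in $\{0,1\}$, and copies an input in $\{0,1\}$ to both outputs.

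The problem is PPAD-complete even when the graph joining inputs to outputs has in- and out-degrees at most 2 [17, Cor. 2.3].

Give every node of this graph the threshold $1/2$. Subdivide the two arcs of each PURIFY gate by new vertices with thresholds $1/3$ and $2/3$. Read $y_t\le0.1$ as 0, $y_t\ge0.9$ as 1, and other values as $\bot$.

Then (4) enforces the NOT and NOR gates. Each new vertex negates a Boolean input, and the output node negates it back. Moreover, no input is within $0.1$ of both $1/3$ and $2/3$, so at least one output is Boolean. A solution of the network thus solves the circuit.

The city is built in polynomial time. By Lemma 3, either kind of approximation in the statement yields a solution of the network in polynomial time.

2) Let the network consist of disjoint 2-cycles with all thresholds $1/2$. Select one vertex from each cycle, and let the thresholds of the selected vertices decrease together from $3/2$ to $1/2$. The strategy sets do not change. By strict concavity, the joint best-response map is single-valued and continuous in the profile and the threshold.

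Browder's theorem [18] states that a continuous one-parameter family of self-maps of a compact convex subset of Euclidean space has a connected set of pairs (parameter, fixed point) that meets both ends of the parameter interval. Take such a set of equilibria. Define $y$ on it by Lemma 3 with $\tilde\sigma_t=\sigma^a_{(t,1)}$, so that $y$ is continuous.

Let $s$ be a selected vertex and $t$ its partner. If $y_s>0.6$, then (4) gives $y_t\le0.1$, and hence $y_s\ge0.9$. So $y_s$ never lies in $(0.6,0.9)$. At threshold $3/2$, (4) forces $y_s\ge0.9$. By connectedness, the original game has a NE with $y_s\ge0.9$ and $y_t\le0.1$ in every cycle.

The $2^{|V|/2}$ selections give different share vectors. Finally, $m=(L+1)|V|+2\le15|V|/\rho$, so $|V|/2\ge\rho m/30$. ∎

**Remark 1.** For $\rho=0$ the NE is unique [1, Th. 1]. Theorem 1 shows that no positive bound on the ratio of rebalancing costs to fares is enough to preserve this.

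### B. Free fares

We return to any number of companies and any rebalancing costs. Let $w_j=\theta_jN_j$, and define
$$G_i(x^i,\sigma^i)=\sum_j\Big(N_jp_j\sigma^i_j+w_j\sigma^i_j\log\frac{x^i_j}{\varepsilon_j\sigma^i_j}\Big)-C_i(x^i,\sigma^i),$$
$$H(\sigma)=\sum_jw_j\Big(-\sigma^0_j\log\sigma^0_j+\sum_i\log(1-\sigma^i_j)\Big),\qquad\Phi=\sum_iG_i+H .$$
Here $\sigma\log(x/\sigma)$ is $0$ if $\sigma=0$, and $-\infty$ if $x=0<\sigma$. As the perspective of the logarithm, it is jointly concave and upper semicontinuous. We set $H=-\infty$ if some $\sigma^0_j<0$.

**Theorem 2.** Let each $C_i$ be any closed convex function whose domain is a bounded subset of $\mathbb R^m_{\ge0}\times[0,1]^m$ containing a point $(x,0)$.

1. A profile is a NE of $\mathcal G^{\rm free}$ if and only if its outcome maximizes the concave function $\Phi$.
2. A NE exists. The equilibrium shares are unique, and so are $x^i_j$ and $p^i_j$ wherever $\sigma^i_j>0$.
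3. For the costs (2), the whole equilibrium outcome is unique.

*Proof.* We use an elementary fact. Let $G$ and $h$ be concave, with $G$ finite and $h$ differentiable at $\bar z$. Then $\bar z$ maximizes $G+h$ if and only if it maximizes $G(z)+\nabla h(\bar z)^Tz$. One direction holds because $h$ lies below its tangent plane. For the other, move a short distance from $\bar z$ towards a point that improves the linearized objective.

1) Fix the opponents of $i$, and let $B_j=\varepsilon_j+\sum_{l\ne i}A^l_j$. If $x^i_j>0$, company $i$ obtains any share $\sigma^i_j\in[0,1)$ by charging
$$p^i_j=p_j+\theta_j\log\frac{x^i_j(1-\sigma^i_j)}{\sigma^i_jB_j}.\tag{13}$$
Its best-response problem is therefore to maximize over $(x^i,\sigma^i)$ the function
$$u_i=G_i(x^i,\sigma^i)+H_i(\sigma^i),\qquad H_i(\sigma^i)=\sum_jw_j\sigma^i_j\log\frac{\varepsilon_j(1-\sigma^i_j)}{B_j}.$$
Unattainable pairs have value $-\infty$. The function $H_i$ is concave, because $z\log(1-z)$ is concave on $z<1$.

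At the outcome of any profile, (1) gives $\varepsilon_j(1-\sigma^i_j)/B_j=\sigma^0_j>0$. Hence, at that outcome,
$$\frac{\partial H_i}{\partial\sigma^i_j}=w_j\Big(\log\sigma^0_j-\frac{\sigma^i_j}{1-\sigma^i_j}\Big)=\frac{\partial H}{\partial\sigma^i_j}.\tag{14}$$
Each company can secure a finite profit by serving nobody. So all $G_i$ are finite at a NE, as they are at a maximizer of $\Phi$.

By the fact above and (14), the profile is a NE exactly when each $(x^i,\sigma^i)$ maximizes $G_i$ plus the linear function with coefficients (14). These $n$ problems have separate variables. Applying the same fact to their sum, this holds exactly when the outcome maximizes $\Phi$.

2) The function $\Phi$ is upper semicontinuous, has bounded domain, and is finite at a point with $\sigma=0$. It therefore has a maximizer.

Suppose $\sigma^0_j=0$ at a maximizer, and move a fraction $\tau$ of the way to the point with $\sigma=0$. The term $-w_j\sigma^0_j\log\sigma^0_j$ gains $w_j\tau\log(1/\tau)$. By concavity, the remaining terms lose at most $O(\tau)$. This is impossible for small $\tau$, so every $\sigma^0_j$ is positive.

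The fares (13) with $B_j=\varepsilon_j(1-\sigma^i_j)/\sigma^0_j$, taken infinite where $\sigma^i_j=0$, now give $A^i_j=\varepsilon_j\sigma^i_j/\sigma^0_j$. The maximizer is thus the outcome of a profile, which is a NE by part 1.

Since $H$ is strictly concave, all maximizers have the same shares. Where $\sigma^i_j>0$, strict concavity of $\log x^i_j$ determines $x^i_j$, and (13) determines the fare.

3) Suppose $x^i_j>0=\sigma^i_j$ at a maximizer. Since $R$ is Lipschitz, raising this share to $\tau$ gains at least $w_j\tau\log(1/\tau)-O(\tau)$, which is positive for small $\tau$. Hence $x^i_j=0$ wherever $\sigma^i_j=0$. ∎

**Remark 2.** The cost $C_i$ may be the value of a company-specific linear program that accounts for travel times, occupied vehicles or battery levels, provided it meets the assumptions of Theorem 2. If some share vectors are infeasible, Definition 1 describes a generalized Nash equilibrium.

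The convex program also tells a city how to steer the fleets. For the costs (2), let $S(c)=\sum_ix^i$ be the equilibrium distribution of all vehicles under the charging costs $c$.

**Theorem 3.** Consider $\mathcal G^{\rm free}$ with the costs (2).

1. For rational data, the equilibrium shares can be computed to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$.
2. For every $T\in\mathbb R^m_{>0}$ with $\mathbf 1^TT=\sum_iX_i$, there is a $c\ge0$ with $S(c)=T$. Moreover, from any $c^{(1)}\in\mathbb R^m$, the iteration
$$c^{(k+1)}=c^{(k)}+\tfrac1k\big(S(c^{(k)})-T\big)$$
converges, and $S(c^{(k)})\to T$.

*Proof.* 1) Let $\ell$ be the input length, and let $Q$ be the polytope defined by $x^i\in\Omega_i$, $\sigma^i\ge0$ and $\sigma^0\ge0$. Take as its center the point with $x^i_j=X_i/m$ and $\sigma^i_j=1/(n+1)$. The maximum of $\Phi$ exceeds its value at the center by at most $2^{\mathrm{poly}(\ell)}$. By concavity, shrinking $Q$ towards the center by the factor $1-\tau$ loses at most $\tau2^{\mathrm{poly}(\ell)}$.

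On the smaller polytope, $\Phi$ has Lipschitz constant at most $2^{\mathrm{poly}(\ell)}/\tau$. It can be evaluated to any precision by computing logarithms and solving the linear programs for $R$. The ellipsoid method [19] therefore finds a point whose value is within $\kappa$ of the maximum, in time $\mathrm{poly}(\ell,\log(1/\kappa))$.

The second derivative of $\log(1-z)$ is at most $-1$ on $[0,1)$. So this point satisfies $\frac12\sum_{i,j}w_j(\sigma^i_j-\bar\sigma^i_j)^2\le\kappa$, where $\bar\sigma$ denotes the equilibrium shares. Take $\kappa=\frac12\delta^2\min_jw_j$.

2) Write $\Phi=\Phi_0-c^T\sum_ix^i$, and let $U(c)$ be its maximum. Then $U(c)$ is the conjugate, evaluated at $-c$, of the closed convex function $S\mapsto-\max\{\Phi_0\mid\sum_ix^i=S\}$. The maximizing $S$ is unique by Theorem 2. Hence $U$ is convex and continuously differentiable, with $\nabla U(c)=-S(c)$ [20, Ths. 23.5, 25.1, 25.5].

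The function $U(c)+c^TT$ is unchanged when a constant is added to all the $c_j$. Placing every vehicle in the cheapest region, with $\sigma=0$, shows that
$$U(c)+c^TT\ge\sum_jT_j\big(c_j-\min_kc_k\big).$$
The function therefore has a minimizer with $\min_kc_k=0$. Its gradient $T-S(c)$ vanishes there.

The iteration is gradient descent on this convex function. The gradients are bounded, and the steps have an infinite sum and a finite sum of squares. Under these conditions the iterates converge to a minimizer [21, Sec. 3.2]. Continuity of $S$ completes the proof. ∎

The iteration uses only the total vehicle count in each region, and it charges all companies the same prices. We finally show that these results depend on the fares being unrestricted.

**Corollary 1.** Set $\theta_j=2$ in the games of Theorem 1. Then $\mathcal G^{\rm cap}$ has the same equilibrium outcomes as $\mathcal G^{\rm fix}$. In particular, it can have $2^{\rho m/30}$ of them, and approximating the shares of one within $\delta$ is PPAD-hard. Without the cap, the same markets satisfy Theorems 2 and 3.

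*Proof.* As in (3), $u_i$ is a minimum over $\pi\in[0,\rho]^m$. For each $\pi$, the fare $p^i_j$ enters only through a term $N_j\sigma^i_j(p^i_j-\chi)$ with $|\chi|\le\rho$. Its derivative in $p^i_j$ is
$$N_j\sigma^i_j\big(1-\tfrac12(p^i_j-\chi)(1-\sigma^i_j)\big).$$
This is positive when $x^i_j>0$ and $p^i_j\le1$. Whatever its allocation, a company therefore does strictly best by charging the cap wherever it has vehicles. Its other fares affect nobody. ∎

## IV. Numerical Example

### A. Four-region chain

Table I shows the nominal state of a chain for $\rho=1/2$, shortened to $L=4$.

**Table I.** Nominal state of a short chain.

| $k$ | $(F^a_k,F^b_k)$ | $(\hat\pi^a_k,\hat\pi^b_k)$ | $(\hat\nu^a_k,\hat\nu^b_k)$ | Charging cost | $\alpha_k$ |
|---|---|---|---|---|---|
| 1 | $(4,1)$ | $(1/2,1/2)$ | $(1,5/4)$ | $1/4$ | $1$ |
| 2 | $(2,1)$ | $(0,1/4)$ | $(5/4,3/4)$ | $5$ | $3/5$ |
| 3 | $(2,1/2)$ | $(1/4,0)$ | $(3/4,5/4)$ | $3/17$ | $9/25$ |
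| 4 | $(1,1/2)$ | $(0,1/4)$ | $(1,3/4)$ | $2$ | $27/125$ |

Suppose company $a$ receives a small bonus per unit of its flow $f_k$. Its four flows all move by the same amount. For a single optimizer, the location of the bonus would then be irrelevant. Here, the computation leading to (11) shows that a bonus in the first region is $125/27\approx4.6$ times as effective as one in the last. This factor grows exponentially with the length of the chain.

### B. Two-region case

Consider free fares with $X_a=X_b=200$, $D_{12}=900$, $D_{21}=500$ and no other requests. Let $\rho_{12}=\rho_{21}=1/2$, $\theta_j=1$, $\varepsilon=(100,300)$, $p=(2,3/4)$ and $c=(3,1)$. Where the shares are positive and $R$ is differentiable, the stationarity conditions of $\Phi$ read
$$p^i_j=\frac1{N_j}\frac{\partial R}{\partial\sigma^i_j}+\frac{\theta_j}{1-\sigma^i_j},\qquad(c_j+\lambda^i)\,x^i_j=\theta_jN_j\sigma^i_j .$$
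They hold with $\lambda^i=0$, $x^i=(100,100)$, $p^i=p$ and $\sigma^i=(1/3,1/5)$. Each company serves 300 outbound and 100 inbound trips, and brings 200 vehicles back empty. The outbound fare includes the cost $1/2$ of the return trip, and the inbound fare is reduced by the same amount. By Theorem 2, this is the only equilibrium.

## V. Conclusions

With fixed fares, the uniqueness theorem of [1] does not survive rebalancing. An arbitrarily small uniform cost can produce exponentially many equilibria and makes their computation PPAD-hard, already for two companies with common data. With unrestricted fares and logit response, the same market has a unique equilibrium outcome, which solves a convex program and can be steered by charging prices. A fare cap alone can take a market from the second situation to the first.

The hard instances are worst cases. They use small abandonment parameters and widely varying charging costs, and the required accuracy depends on $\rho$. It remains open whether substantial abandonment restores uniqueness under fixed fares, and whether the hardness persists when rebalancing costs are distances in the plane.

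## References

[1] M. Maljkovic, G. Nilsson, and N. Geroliminis, "A Blotto game approach to ride-hailing markets with electric vehicles," *European Control Conference*, 2024. arXiv:2403.16755.

[2] M. Maljkovic, G. Nilsson, and N. Geroliminis, "Resource-splitting games with Tullock-based lossy contests," arXiv:2507.13853, 2025.

[3] M. Pavone, S. L. Smith, E. Frazzoli, and D. Rus, "Robotic load balancing for mobility-on-demand systems," *International Journal of Robotics Research*, vol. 31, no. 7, 2012.

[4] B. Turan and M. Alizadeh, "Competition in electric autonomous mobility on demand systems," arXiv:2007.06051, 2020.

[5] A. Ghosh and R. Berry, "Competition among ride service providers with autonomous vehicles," arXiv:2103.08051, 2021.

[6] R. Chen and N. Geroliminis, "Strategic dispatching equilibrium under competition in multi-regional ride-hailing markets," arXiv:2609.09493, 2026.

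[7] M. Feldman, K. Lai, and L. Zhang, "A price-anticipating resource allocation mechanism for distributed shared clusters," *ACM Conference on Electronic Commerce*, 2005.

[8] U. Bhaskar, L. Fleischer, D. Hoy, and C.-C. Huang, "Equilibria of atomic flow games are not unique," *ACM-SIAM Symposium on Discrete Algorithms*, 2009.

[9] M. Klimm and P. Warode, "Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians," arXiv:1811.08354, 2018.

[10] M. Bichler and A. Ghosh, "The complexity of discrete Colonel Blotto games," arXiv:2612.00487, 2026.

[11] V. Pollatos and A. Kontogiannis, "The complexity of computing Nash equilibria in Colonel Blotto games," arXiv:2610.05956, 2026.

[12] G. Gallego, W. T. Huh, W. Kang, and R. Phillips, "Price competition with the attraction demand model: Existence of unique equilibrium and its stability," *Manufacturing & Service Operations Management*, vol. 8, no. 4, 2006.

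[13] H. Li and W. T. Huh, "Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications," *Manufacturing & Service Operations Management*, vol. 13, no. 4, 2011.

[14] R. Johari and J. N. Tsitsiklis, "Efficiency loss in a network resource allocation game," *Mathematics of Operations Research*, vol. 29, no. 3, 2004.

[15] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, no. 3, 1965.

[16] C. Papadimitriou and B. Peng, "Public goods games in directed networks," *ACM Conference on Economics and Computation*, 2021.

[17] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," *IEEE Symposium on Foundations of Computer Science*, 2022. arXiv:2209.15149.

[18] F. E. Browder, "On continuity of fixed points under deformations of continuous mappings," *Summa Brasiliensis Mathematicae*, vol. 4, 1960.

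[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[21] D. P. Bertsekas, *Convex Optimization Algorithms*. Athena Scientific, 2015.
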